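\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}[section]
\def\eps{\varepsilon}
\def\cH{\mathcal{H}}
\def\bbR{\mathbb{R}}
\def\dd{\,{\rm d}}

\begin{document}

\title{Distribution-Free Tests for Sparse Mixtures\\ with an Unknown Center of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sign-based tests for sparse mixtures assume that the null distribution is symmetric about a known point. We ask what is lost when that point is unknown, so that the null hypothesis allows any effect common to all subjects. Suppose a fraction $\eps\le1/3$ of $n$ observations is shifted, the noise is symmetric and unimodal, and $\cH$ is the Hellinger distance between the noise distribution and the mixture. The likelihood ratio test, which knows the model, needs $n\cH^2\gg1$. We show that a single sign-based test, valid in finite samples, succeeds when $n\cH^2\gg(n\eps^2)^{2/3}+(\log n)^4$, and that the first term cannot be improved by more than a constant factor. Thus, to first order, the center is free throughout the sparse regime, while it has a polynomial price in the dense regime. The proof rests on a moment-free analogue of the formula for the skewness of a mixture. We also find the detection boundary in every generalized Gaussian mixture model. In the dense regime it is discontinuous at the normal distribution.
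\end{abstract}

\section{Introduction}

In a crossover trial, let $X_i$ be the difference between the responses of subject $i$ to two treatments. \citet{AW} test whether the treatments are equivalent for everyone, against the alternative that a few subjects benefit. Often one treatment is already thought to be better, and the question is whether it is better \emph{by the same amount} for everyone. This leads to the problem
\begin{align}
H_0^n:\quad & X_1,\dots,X_n\ \stackrel{\rm iid}{\sim}\ F(x-\theta_*); \label{h0}\\
H_1^n:\quad & X_1,\dots,X_n\ \stackrel{\rm iid}{\sim}\ (1-\eps)F(x-\theta_*)+\eps F(x-\theta_*-\mu). \label{h1}
\end{align}
The noise distribution $F$ is symmetric about zero, $\theta_*$ is the common effect, and a fraction $\eps$ of the subjects receive an additional effect $\mu$. All four are unknown and may depend on $n$. The signs of the $X_i$, on which the tests of Arias-Castro and Wang are built, are no longer fair under the null. What survives is that \eqref{h0} is symmetric about \emph{some} point.

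Accordingly, we call a test \emph{distribution-free} at level $\alpha$ if it rejects with probability at most $\alpha$ under every continuous distribution that has a center of symmetry. Most of our statements about power use the following assumption.
\begin{itemize}
\item[(A)] $F$ has an even density $f$ which is nonincreasing on $(0,\infty)$.
\end{itemize}
No smoothness, boundedness or moment condition is imposed. A test is \emph{asymptotically powerful} if, at every fixed level, its power tends to one. It is \emph{asymptotically powerless} if its power is at most $\alpha+o(1)$. As usual, the regime is dense when $n\eps^2\to\infty$ and sparse when $n\eps^2\to0$.

\subsection{A benchmark: the likelihood ratio test}\label{sec:bench}

Our test will be invariant under affine changes of the data, so we take $\theta_*=0$ and $\mu>0$ when studying power. Write $F_\mu=F(\cdot-\mu)$ and
\[
Q=(1-\eps)F+\eps F_\mu,\qquad \cH^2(F,Q)=\int(\sqrt f-\sqrt q)^2 .
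\]
The likelihood ratio test (LRT) knows $F,\theta_*,\eps,\mu$. Its two error probabilities can be made to vanish if and only if $n\cH^2(F,Q)\to\infty$. We measure the price of ignorance by how much larger $n\cH^2(F,Q)$ has to be.

The standard example is the generalized Gaussian density $f(x)\propto\exp(-|x|^\gamma/\gamma)$, with $\eps=n^{-\beta}$. For $1/2<\beta<1$ and $\mu=(\gamma r\log n)^{1/\gamma}$, the detection boundary of the LRT is a continuous curve $r=\rho^*_\gamma(\beta)$ found by \citet{Ing} and \citet{DJ}. For $0<\beta<1/2$ and $\mu=n^{s-1/2}$ with $0<s<1/2$, it is
\begin{equation}\label{known}
s=\frac12-\frac{1-2\beta}{(2\gamma+1)\wedge2};
\end{equation}
see \citet[Proposition 1 and its proof]{AW}. When the center is known, their CUSUM sign test attains both boundaries, except possibly \eqref{known} for $\gamma<1/2$.

\subsection{Earlier work}

When the null is known, \citet{CW} derive sparse detection boundaries from the Hellinger distance. \citet{AY} show that scanning over intervals improves on the higher criticism for power-law tails. The closest work on an unknown center is that of \citet{LMM}, who take the shape and scale of $F$ as known. In the normal model they recover the usual sparse boundary, and they find that the dense regime is governed by $\sqrt n\,\eps\mu^2$.

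For unknown symmetric $F$, \citet{BMV} and \citet{HWH} show that model \eqref{h1} is identifiable when $\eps\notin\{0,1/2,1\}$, and they estimate its parameters. These results concern a fixed mixture and do not describe its distance from symmetry as $\eps$ or $\mu$ tends to zero.

The ingredients of our test are not new. Minimizing a Smirnov statistic over the center goes back to \citet{SN}; see also \citet{DFA}. Calibrating a scan according to scale is an idea we take from \citet{DS}. \citet{CV} estimate the center of a symmetric distribution by keeping the candidates about which all pairs of mirror-image intervals have similar counts. They nearly attain the Hellinger benchmark for mixtures of symmetric log-concave densities with a common center, and they show this to be impossible under (A) alone. \citet{WG} sharpen the log-concave case. In these two papers the data are symmetric. Our task is to show that, for a mixture, \emph{every} candidate center fails. We know of no earlier detection boundary for \eqref{h0}--\eqref{h1} with both $F$ and $\theta_*$ unknown.

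\subsection{A testing procedure: the profile sign scan}

For $\theta\in\bbR$ and an interval $I\subset(0,\infty)$, let $N^\pm=\#\{i:\pm(X_i-\theta)\in I\}$ and $N=N^++N^-$. Define
\begin{equation}\label{T}
T(\theta)=\max_{I:\,N\ge1}\frac{|N^+-N^-|}{\sqrt{N\log(en/N)}},\qquad T=\min_{\theta\in\bbR}T(\theta).
\end{equation}
If the signs of the $X_i-\theta$ are listed by decreasing $|X_i-\theta|$, then $N^+-N^-$ is the sum of a block of consecutive signs. The CUSUM sign test uses only the initial blocks, at $\theta=0$. The function $T(\cdot)$ is constant between consecutive averages $(X_i+X_j)/2$, so $T$ can be computed in polynomial time.

Under the null, $T\le T(\theta_*)$, and $T(\theta_*)$ is distributed as
\begin{equation}\label{T0}
\max_{0\le j<k\le n}\frac{|S_k-S_j|}{\sqrt{(k-j)\log(en/(k-j))}},
\end{equation}
where $(S_k)$ is a simple random walk. The \emph{profile sign scan} rejects when $T$ exceeds the $(1-\alpha)$-quantile of \eqref{T0}. It is distribution-free at level $\alpha$ for every $n$.

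\medskip\noindent{\bf Main result.}
Under (A) and for $\eps\le1/3$, the profile sign scan is asymptotically powerful when
\[
n\cH^2(F,Q)\gg(n\eps^2)^{2/3}+(\log n)^4 .
\]
No distribution-free test can reduce the order of the first term, even one designed for the true alternative.

\subsection{Content}

Section~\ref{sec:unif} gives the results that are uniform over (A). Section~\ref{sec:fixed} treats a fixed noise distribution in the dense regime, including unequal effects and the generalized Gaussian model. Section~\ref{sec:disc} discusses the assumptions. Lower bounds are proved in Appendix~\ref{sec:lower} and performance bounds in Appendix~\ref{sec:perf}.

\subsection{Notation}

We use the same letter for a distribution and its distribution function, and lower case for its density. $F[u,v]$ is the mass of $[u,v]$, and $U_t$ is the uniform density on $[-t,t]$. We write $x\lesssim y$ for $x\le Cy$, with $C$ absolute unless stated otherwise, and $x\asymp y$ when also $y\lesssim x$. The reflection of $Q$ about $\theta$ is denoted $Q^\theta$. We measure asymmetry about $\theta$ by
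\[
K(\theta)=\sup_I|Q(I)-Q^\theta(I)|,\qquad J(\theta)=\sup_I\Big(\sqrt{Q(I)}-\sqrt{Q^\theta(I)}\Big)^2,
\]
where $I$ ranges over all intervals of $\bbR$.

\section{The price of an unknown center}\label{sec:unif}

\subsection{A cubic law for the asymmetry of a mixture}

If $F$ has three moments, the third cumulant of $Q$ is $\eps(1-\eps)(1-2\eps)\mu^3$. The next result is a counterpart of this formula that needs no moments and no unit of length. The Hellinger distance takes the place of $\mu$.

\begin{prp}\label{prp:cubic}
There is an absolute constant $c>0$ such that, under {\rm(A)}, for all $\eps\in(0,1/2)$ and all $\mu$,
\[
\inf_\theta K(\theta)\ \ge\ c\,\eps(1-2\eps)\,\cH^3(F,F_\mu).
\]
\end{prp}

For normal $F$ and small $\mu$, both sides have order $\eps\mu^3$ when $\eps\le1/3$, so the exponent is sharp. The idea of the proof is that near symmetry of $Q$ bounds the second derivative of a smoothed version of $f$ from above. This follows from a maximum principle at the mode. A nonnegative function with such a bound has a Lipschitz square root, and that controls the Hellinger distance.

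\subsection{The profile sign scan}

Proposition~\ref{prp:cubic} gives no power in the sparse regime, where $\inf_\theta K(\theta)\le\eps\ll n^{-1/2}$. There the information lies where $f_\mu/f$ is large, and the danger is that a small move of the center hides it. We show that a move large enough to do so creates a visible asymmetry elsewhere.

\begin{prp}\label{prp:main}
For $\alpha,\delta\in(0,1)$ there is $C=C(\alpha,\delta)$ with the following property. Under {\rm(A)}, for all $n\ge2$, $\eps\in(0,1/3]$ and $\mu$, the profile sign scan at level $\alpha$ has power at least $1-\delta$ if either
\begin{equation}\label{c1}
n\cH^2(F,Q)\ge C\big[(n\eps^2)^{2/3}+(\log n)^4\big]
\end{equation}
or
\begin{equation}\label{c2}
\sqrt n\,\eps\,\cH^3(F,F_\mu)\ge C .
\end{equation}
When $n\eps^2\le1$, the right-hand side of \eqref{c1} may be replaced by $C(\log n)^2$.
\end{prp}

\emph{Sparse regime.} Take any sequence $(F_n,\mu_n)$ satisfying (A), and suppose that the LRT is asymptotically powerful for $\eps=n^{-\beta'}$. The map $\eps\mapsto\cH^2(F,Q)$ is convex and vanishes at zero. Hence $n\cH^2(F,Q)\ge n^{\beta'-\beta}$ eventually when $\eps=n^{-\beta}$ with $\beta<\beta'$. It follows that the profile sign scan is asymptotically powerful for every $\beta\in[1/2,\beta')$. In this sense it has the same sparse detection boundary as the LRT in every symmetric unimodal location model.

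\emph{Generalized Gaussian mixture model.} In particular, the test attains $\rho_\gamma^*(\beta)$ for all $\gamma>0$ and $1/2<\beta<1$. It needs neither the center nor the sign of $\mu$.

\subsection{A matching lower bound}

\begin{prp}\label{prp:lower}
For $\delta\in(0,1)$ there is $c=c(\delta)>0$ with the following property. Let $F$ be standard normal, $\eps\le1/3$ and $n\eps^2\ge1$. Then there is $\mu$ such that
\[
n\cH^2(F,Q)\ge c\,(n\eps^2)^{2/3},
\]
and yet every distribution-free test at level $\alpha$ has power at most $\alpha+\delta$ against $Q$.
\end{prp}

The null used in the proof is symmetric and log-concave, so the bound also applies to tests that are valid only under (A). Propositions~\ref{prp:main} and~\ref{prp:lower} determine the worst-case price up to a constant whenever $n\eps^2\ge(\log n)^6$. With $\eps=n^{-\beta}$ and $\beta<1/2$, it is $n^{2(1-2\beta)/3}$.

\section{A fixed noise distribution}\label{sec:fixed}

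\subsection{Unequal effects}

When $F$ does not depend on $n$, the cubic rate needs neither unimodality nor equal effects. Replace $Q$ by
\begin{equation}\label{unequal}
Q=(1-\eps_n)F+\eps_n\int F_\mu\dd\Lambda_n(\mu),
\end{equation}
where $\Lambda_n$ is any distribution on $(0,\infty)$, and put $m_j=\int(\mu\wedge1)^j\dd\Lambda_n(\mu)$.

\begin{prp}\label{prp:fixed}
Let $F$ be fixed, continuous and symmetric about zero, and let $\eps_n\to0$. The profile sign scan is asymptotically powerful against \eqref{unequal} if $\sqrt n\,\eps_nm_3\to\infty$.

Suppose in addition that $\Lambda_n$ is supported on $(0,1/2]$ and that $F$ has a positive $C^3$ density with
\begin{equation}\label{smooth}
\int\frac{\sup_{|t|\le1}f'''(x+t)^2}{f(x)}\dd x<\infty .
\end{equation}
Then every distribution-free test is asymptotically powerless if $\sqrt n\,\eps_nm_3\to0$.
\end{prp}

Condition \eqref{smooth} holds for the normal, logistic and Student distributions. For equal effects, the dense normal model is therefore governed by $\sqrt n\,\eps\mu$ when the center is known, by $\sqrt n\,\eps\mu^2$ when only $F$ is known \citep{LMM}, and by $\sqrt n\,\eps\mu^3$ when neither is known.

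\subsection{The generalized Gaussian mixture model}

A singularity of the density makes detection easier, because moving the center cannot imitate a second copy of it. Define
\[
\kappa(\gamma)=\begin{cases}2\gamma+1,&\gamma<5/2,\ \gamma\ne2;\\ 6,&\gamma=2\ \text{ or }\ \gamma\ge5/2.\end{cases}
\]

\begin{prp}\label{prp:gg}
Let $F$ be generalized Gaussian with parameter $\gamma>0$. Let $\eps=n^{-\beta}$ and $\mu=n^{s-1/2}$ with $\beta,s\in(0,1/2)$. The profile sign scan is asymptotically powerful if
\[
s>\frac12-\frac{1-2\beta}{\kappa(\gamma)} .
\]
Under the opposite strict inequality, every distribution-free test is asymptotically powerless.
\end{prp}

Comparing with \eqref{known}, the center is free in the dense regime exactly when $\gamma\le1/2$. In particular, a distribution-free test attains \eqref{known} for $\gamma<1/2$, the case not covered by \citet{AW}. The boundary moves from $s=\beta$ to $s=(1+4\beta)/6$ in the double-exponential model, and to $s=(1+\beta)/3$ in the normal model. Finally, $\kappa(\gamma)\to5$ as $\gamma\to2$, whereas $\kappa(2)=6$. So the normal model is polynomially harder than all its neighbors in the family.

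\section{Discussion}\label{sec:disc}

\subsection{The role of the assumptions}

Without unimodality there is no uniform bound on the price. Take $f(x)\propto e^{-x^2/W^2}(2+\cos x)$, $\eps=1/3$ and $\mu=\pi/2$. The function $(1-\eps)\cos x+\eps\cos(x-\mu)$ is symmetric about $\theta=\arctan(1/2)$. Hence $\cH(Q,Q^\theta)\to0$ as $W\to\infty$, while $\cH(F,Q)$ and $\cH(Q,Q^0)$ have positive limits. If $W$ grows fast enough, no distribution-free test has power, although $n\cH^2(F,Q)\asymp n$.

It also matters that the effects are additive, even in the sparse regime. Let $F$ be uniform on $[-1,1]$, and replace $F_\mu$ by the uniform distribution on $[1,1+2\eps/(1-\eps)]$. Then $\cH^2(F,Q)\ge\eps$, but $Q$ is uniform and thus symmetric.

\subsection{Open questions}

We do not claim that the logarithmic terms in Proposition~\ref{prp:main} are optimal. We also do not know whether Proposition~\ref{prp:cubic} extends to the unequal effects in \eqref{unequal} with a constant that is uniform over (A).

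\appendix
\numberwithin{equation}{section}

\section{Lower bounds}\label{sec:lower}

\subsection{Symmetrization about the mean effect}

Write $Q=F*\Pi$, where $\Pi=(1-\eps)\delta_0+\eps\Lambda$, $\eps\le1/2$, and $\Lambda$ is supported on $(0,\bar\mu]$ with $\bar\mu\le1/2$. Let $\theta$ be the mean of $\Pi$ and let $P=(Q+Q^\theta)/2$. Since $P$ is continuous and symmetric, a distribution-free test at level $\alpha$ has power at most $\alpha+\sqrt n\,\cH(P,Q)$ against $Q$. Put
\[
D(y)=q(\theta+y)-q(\theta-y)=\int\big[f(y-(t-\theta))-f(y+(t-\theta))\big]\dd\Pi(t).
\]
Because $q\ge f/2$,
\begin{equation}\label{HD}
\cH^2(P,Q)\le\int\frac{(p-q)^2}{q}\le\int\frac{D(y)^2}{f(\theta+y)}\dd y .
\end{equation}
Expand the integrand of $D$ in powers of $t-\theta$. The even terms cancel, and the linear term integrates to zero. Also $\int|t-\theta|^3\dd\Pi\le\int t^3\dd\Pi+\theta^3\le2\eps m_3$. Therefore
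\begin{equation}\label{taylor}
|D(y)|\le\eps m_3\sup_{|t|\le\bar\mu}|f'''(y+t)|
\end{equation}
whenever $f$ is $C^3$ on $[y-\bar\mu,y+\bar\mu]$. Under \eqref{smooth}, this gives
\begin{equation}\label{close}
\cH(P,Q)\le C_F\,\eps m_3,
\end{equation}
which proves the second part of Proposition~\ref{prp:fixed}.

\subsection{Proof of Proposition~\ref{prp:lower}}

Take $\mu=c_0(n\eps^2)^{-1/6}$, where $c_0\le1/2$ and $C_Fc_0^3\le\delta$. By \eqref{close}, the power is at most $\alpha+\delta$. On the other hand, $\cH(F,Q)\ge|F(0)-Q(0)|\gtrsim\eps\mu$, so $n\cH^2(F,Q)\gtrsim c_0^2(n\eps^2)^{2/3}$.

Here $P$ is a normal location mixture with means in $[\theta-\mu,\theta+\mu]$. Thus $(\log p)''\le-1+\mu^2<0$, and $P$ is log-concave. \qed

\subsection{The lower bound in Proposition~\ref{prp:gg}}

For $\gamma\le1/2$, the threshold is \eqref{known}, below which even the LRT is powerless. For $\gamma=2$, use \eqref{close}. For the other values of $\gamma$, we bound \eqref{HD} directly, with constants depending on $\gamma$.

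We have $|f'''(x)|\lesssim|x|^{\gamma-3}$ for $0<|x|\le4$, and the integral in \eqref{smooth} converges at infinity. By \eqref{taylor}, the region $|y|\ge2\mu$ therefore contributes at most a constant times
\[
\eps^2\mu^6\Big(1+\int_\mu^1y^{2\gamma-6}\dd y\Big)\lesssim\eps^2\mu^{\kappa(\gamma)}\log(1/\mu).
\]
For the remaining region, note that $\theta=\eps\mu$ and, with $b=\mu-\theta$,
\[
D(y)=(1-\eps)[f(y+\theta)-f(y-\theta)]-\eps[f(y+b)-f(y-b)].
\]
For $0<t\le\mu$, the Cauchy--Schwarz inequality and $\gamma>1/2$ give
\[
\int_{|y|<2\mu}[f(y+t)-f(y-t)]^2\dd y\le4t^2\int_{|x|<3\mu}f'(x)^2\dd x\lesssim t^2\mu^{2\gamma-1}.
\]
So $|y|<2\mu$ contributes $O(\eps^2\mu^{2\gamma+1})$. Altogether $n\cH^2(P,Q)\lesssim n\eps^2\mu^{\kappa(\gamma)}\log n$, which tends to zero below the stated threshold. \qed

\section{Performance bounds}\label{sec:perf}

\subsection{Reduction to a deterministic problem}

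\begin{lem}\label{lem:red}
For $\alpha,\delta\in(0,1)$ there is $C=C(\alpha,\delta)$ such that the following holds for all $n\ge2$ and all $Q$. If the profile sign scan at level $\alpha$ has power less than $1-\delta$ against $Q$, then some $\theta$ satisfies
\begin{equation}\label{accept}
K(\theta)\le\frac C{\sqrt n},\qquad J(\theta)\le\frac{C\log n}n .
\end{equation}
\end{lem}

\begin{proof}
We first check that the critical value is bounded in $n$. Every block with length in $[2^m,2^{m+1})$ lies in one of at most $2n/2^m$ fixed windows of length $3\cdot2^m$. The function $x\log(en/x)$ increases on $[1,n]$. By Hoeffding's maximal inequality in each window, \eqref{T0} exceeds $t$ with probability at most
\[
\sum_{m:\,2^m\le n}4\,(n/2^m)\,(en/2^m)^{-t^2/24}.
\]
This tends to zero as $t\to\infty$, uniformly in $n$. So the critical value is at most some $t_\alpha$.

Let $\hat Q$ be the empirical distribution. We use the Dvoretzky--Kiefer--Wolfowitz inequality and the Vapnik--Chervonenkis relative deviation inequalities \citep[Section 5]{BBL}. They show that, with probability at least $1-\delta$, all intervals $I$ satisfy
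\begin{equation}\label{emp}
|\hat Q(I)-Q(I)|\le\frac{C_\delta}{\sqrt n},\qquad\Big|\sqrt{\hat Q(I)}-\sqrt{Q(I)}\Big|\le C_\delta\sqrt{\frac{\log n}n}.
\end{equation}
If the power is less than $1-\delta$, some sample satisfies both \eqref{emp} and $T(\theta)\le t_\alpha$ for some $\theta$. For intervals on one side of $\theta$, the latter gives
\[
|\hat Q(I)-\hat Q^\theta(I)|\le\frac{t_\alpha}{\sqrt n},\qquad\Big|\sqrt{\hat Q(I)}-\sqrt{\hat Q^\theta(I)}\Big|\le t_\alpha\sqrt{\frac{\log(en)}n}.
\]
These bounds extend to intervals containing $\theta$, because the part of $I$ that is symmetric about $\theta$ adds the same mass to both terms. The triangle inequality now yields \eqref{accept}.
\end{proof}

For equal effects, we will repeatedly use the identity
\begin{equation}\label{A}
A(y):=(Q-Q^\theta)(\theta+y,\infty)=\eps[F(y+b)-F(y-b)]-(1-\eps)[F(y+\theta)-F(y-\theta)],
\end{equation}
where $b=\mu-\theta$. By definition, $|A(y)|\le K(\theta)$ for all $y\in\bbR$.

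\subsection{Proof of Proposition~\ref{prp:cubic}}\label{sec:cubic}

Rescale so that $\mu=1$. Fix $\theta$ and set
\[
K=K(\theta),\qquad\eta=\frac K{\eps(1-2\eps)},\qquad\theta_0=\frac14+\frac\eps2 .
\]
We must show that $\cH^3(F,F_1)\lesssim\eta$. By (A),
\[
\cH^3(F,F_1)\lesssim\int|f-f_1|=2F[-\tfrac12,\tfrac12]\le4F[-\tfrac14,\tfrac14].
\]

\emph{Step 1: centers outside $(0,\theta_0)$.} If $\theta\le0$, then $A(0)\ge\eps F[-1,1]$, and the claim follows. If $\theta_0\le\theta\le1/2$, then $F[-b,b]\le(b/\theta)F[-\theta,\theta]$, so
\[
-A(0)\ge\frac{\theta-\eps}\theta F[-\theta,\theta]\ge\frac{1-2\eps}2F[-\tfrac14,\tfrac14].
\]
If $\theta>1/2$, then $b<\theta$ and $-A(0)\ge(1-2\eps)F[-\theta,\theta]$. Hence
\begin{equation}\label{far}
\int|f-f_1|\le\frac{8K}{1-2\eps}\qquad\text{for }\theta\ge\theta_0,
\end{equation}
and the claim follows again. From now on $0<\theta<\theta_0$, so that $b>1/2$ and $b-\theta>(1-2\eps)/2$.

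\emph{Step 2: a maximum principle.} Define
\[
k(y)=\frac6{b-\theta}\left[\frac{(b-|y|)_+^2}{4b}-\frac{(\theta-|y|)_+^2}{4\theta}\right]=\frac3{2(b-\theta)}\int_\theta^b\Big(1-\frac{y^2}{t^2}\Big)_+\dd t .
\]
The first form shows that $k''=6(U_b-U_\theta)/(b-\theta)$. Since $b+\theta=1$, the second shows that $k$ is an even probability density supported in $[-1,1]$, with $k\ge1/2$ on $[-1/4,1/4]$. Let $g=k*f$, a $C^2$ probability density. Then
\begin{equation}\label{sand}
g(y+1)\le f(y)\ \text{ and }\ f(y+1)\le g(y)\quad(y\ge0),\qquad F[y-\tfrac14,y+\tfrac14]\le2g(y)\quad(y\in\bbR).
\end{equation}
Identity \eqref{A} becomes
\[
A=\frac{\eps b(b-\theta)}3\,g''-2(\theta-\eps)\,U_\theta*f .
\]
By (A), $U_b*f(0)\le U_\theta*f(0)$, that is, $g''(0)\le0$. Evaluating at zero gives $2(\theta-\eps)\,U_\theta*f(0)\le K$. The function $U_\theta*f$ is nonnegative and is largest at zero. So, whatever the sign of $\theta-\eps$, we have $2(\theta-\eps)\,U_\theta*f\le K$ everywhere. The coefficient of $g''$ is at least $\eps(1-2\eps)/12$, and therefore
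\[
g''\le24\eta\quad\text{on }\bbR .
\]

\emph{Step 3: the square root of $g$.} We apply the classical argument of \citet{Gl}. For all $t$,
\[
0\le g(y+t)\le g(y)+tg'(y)+12\eta t^2,
\]
so $(g')^2\le48\eta g$. Consequently
\begin{equation}\label{lip}
\big|\sqrt{g(y)}-\sqrt{g(z)}\big|\le\sqrt{12\eta}\,|y-z| .
\end{equation}
It follows that $1=\int g\ge\int\big(\sqrt{g(0)}-\sqrt{12\eta}\,|y|\big)_+^2\dd y$, which gives $g(0)\le3\eta^{1/3}$.

\emph{Step 4: back to $f$.} By monotonicity, \eqref{sand} and \eqref{lip},
\begin{equation}\label{center}
\int_0^1[f(y)-f(4)]\dd y\le4\int k(y)[f(y)-f(4)]\dd y\le4[g(0)-g(5)]\lesssim\sqrt{\eta\,g(0)}\lesssim\eta^{2/3}.
\end{equation}
Put $\Delta(x)=\sqrt{f(x-1)}-\sqrt{f(x)}$, which is nonnegative for $x\ge1/2$. By symmetry, $\cH^2(F,F_1)=2\int_{1/2}^\infty\Delta^2$. On $(1/2,2)$ we have $\Delta^2(x)\le f(x-1)-f(4)$, so this part of the integral is $O(\eta^{2/3})$ by \eqref{center}. For $x\ge2$,
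\[
\Delta(x)\le\sqrt{g(x-2)}-\sqrt{g(x+1)}\lesssim\sqrt\eta .
\]
Moreover, by telescoping, $\int_2^\infty\Delta\le\int_1^2\sqrt f\le\sqrt{g(0)}\lesssim\eta^{1/6}$. Thus $\int_2^\infty\Delta^2\lesssim\eta^{2/3}$, and $\cH^2(F,F_1)\lesssim\eta^{2/3}$. \qed

\subsection{The region of large likelihood ratio}

\begin{lem}\label{lem:scan}
Under {\rm(A)}, for $n\ge2$, $1/n\le\eps\le1/3$ and every $\theta$,
\[
\cH^2(F,Q)\lesssim\eps^{4/3}K(\theta)^{2/3}+\big[J(\theta)+\eps K(\theta)\big]\log n+\frac1n .
\]
\end{lem}

\begin{proof}
Keep the notation of Section~\ref{sec:cubic} and write $J=J(\theta)$. Now $K\le\eps\eta\le3K$. If $\theta\ge\theta_0$, then $\cH^2(F,Q)\le\eps\int|f-f_1|\lesssim\eps K$ by \eqref{far}. So assume $\theta<\theta_0\le5/12$.

When $\theta>0$ we have two tools. The first restates \eqref{A}:
\begin{equation}\label{balance}
\big|(1-\eps)F[z-\theta,z+\theta]-\eps F[z-b,z+b]\big|\le K\le\eps\eta\qquad(z\in\bbR).
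\end{equation}
The second is that, for an absolute constant $C_0\ge1$,
\begin{equation}\label{slow}
F[z-1,z+1]\le C_0\,(f(x)+\eta)\qquad(x>0,\ |z-x|\le2).
\end{equation}
Indeed, by \eqref{sand} the left side is at most $8\sup_{|y-z|\le1}g(y)$. By \eqref{lip} this is $O(g(x+1)+\eta)$, and $g(x+1)\le f(x)$.

Set $M=9C_0^2$ and $E=\{x:f_1(x)>Mf(x)\}$, a subset of $(1/2,\infty)$. Outside $E$,
\[
(\sqrt q-\sqrt f)^2\le\eps^2(1+\sqrt M)^2(\sqrt{f_1}-\sqrt f)^2 .
\]
By Proposition~\ref{prp:cubic}, this integrates to $O(\eps^2\eta^{2/3})=O(\eps^{4/3}K^{2/3})$. On $E$ we have $(\sqrt q-\sqrt f)^2\le\eps^2f_1^2/q$. It remains to bound $B(E)$, where
\[
B(S):=\int_S\frac{\eps^2f_1^2}q\ \le\ \eps F_1(S).
\]
We cover $E$ by four sets.

\emph{Step 1: small values of $f_1$.} Let $E_1=E\cap\{f_1<1/n\}$. Its part in $(1/2,1]$ has $F_1$-mass at most $1/(2n)$. The set $\{x>1:f_1(x)<1/n\}$ is a half-line, with endpoint $x_0$, say. Since $f_1\le2(f_1-f)$ on $E$, the rest of $E_1$ has $F_1$-mass at most
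\[
2\int_{x_0}^\infty(f_1-f)=2F[x_0-1,x_0]\le\frac2n .
\]
Hence $B(E_1)\lesssim1/n$.

\emph{Step 2: large values of $f_1$.} The set $E_2=\{f_1\ge20/\eps\}$ is an interval centered at $1$, possibly empty, with half-length at most $1/120$. On it $q\ge20$ and $x-2\theta>1/7$. Since $f(y)\le1/(2|y|)$, on $E_2$ we also have
\[
q^\theta(x)=(1-\eps)f(x-2\theta)+\eps f(x+1-2\theta)\le4 .
\]
Thus $Q^\theta(E_2)\le Q(E_2)/4$, and $B(E_2)\le Q(E_2)\le4J$.

\emph{Step 3: large values of $f$.} Let $E_3=E\cap\{f>4C_0\eta\}$ if $\theta>0$, and let $E_3$ be empty otherwise. We claim that $E_3\subset(1-\theta,1+\theta)$.

Let $x\in E_3$. By \eqref{slow}, $f(x)\le F[x-1,x]\le C_0(f(x+2)+\eta)$. Then \eqref{balance} at $z=x+1$ gives
\[
2\theta f(x)\ge F[z-\theta,z+\theta]\ge\eps\,(f(x+2)-\eta)\ge\eps\Big(\frac{f(x)}{C_0}-2\eta\Big)\ge\frac{\eps f(x)}{2C_0},
\]
so $\theta\ge\eps/(4C_0)$. Suppose that $|x-1|\ge\theta$, and take $z=|x-1|-\theta$. On $[z-\theta,z+\theta]$ we have $f\ge f_1(x)>Mf(x)$. So \eqref{balance} and \eqref{slow} give
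\[
\tfrac43\theta Mf(x)<\eps\big[C_0(f(x)+\eta)+\eta\big]\le3C_0\,\eps f(x).
\]
This forces $M<9C_0^2$, a contradiction. The claim follows.

In particular $f_1\ge2f(2)$ on $E_3$. Subtracting \eqref{balance} at $z=3$ from \eqref{balance} at $z=0$, and then using \eqref{center}, we get
\[
F_1(E_3)\le2\big(F[-\theta,\theta]-F[3-\theta,3+\theta]\big)\lesssim K+\eps\int_0^1[f(y)-f(4)]\dd y\lesssim K+\eps\eta^{2/3}.
\]
Hence $B(E_3)\lesssim\eps K+\eps^{4/3}K^{2/3}$.

\emph{Step 4: the remainder.} Let $E_4=E\setminus(E_1\cup E_2\cup E_3)$. Partition $\{x>1/2:1/n\le f_1(x)<20/\eps\}$ into intervals $I$ on each of which
\[
a\le f_1<2a,\qquad d\le f\vee\frac\eps{Mn}<2d,
\]
for some powers of two $a$ and $d$. On $(1/2,\infty)$ the function $f$ is monotone and at most $1$, and $f_1$ is monotone on each side of $1$. Since $\eps\ge1/n$, $O(\log n)$ intervals suffice. It is enough to prove that $B(I)\lesssim J+\eps K$ for each $I$ that meets $E_4$.

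Fix such an $I$ of positive length, with endpoints $u<v$, and a point $x_*\in I\cap E_4$. Evaluating at $x_*$ shows that $d\le2a/M\le a/4$. Thus $\sup_If<\inf_If_1$, which forces $|I|\le1$. On $I$ we have $q\asymp d+\eps a$, so
\begin{equation}\label{BI}
B(I)\lesssim\frac{\eps^2a^2|I|}{d+\eps a}.
\end{equation}
Let $t=\theta\vee0$.

Suppose first that $|I|\ge4t$ and $\eps a|I|\ge32td$. On $I'=(u+2t,v)$,
\[
q(x)-q^\theta(x)=(1-\eps)[f(x)-f(x-2\theta)]+\eps[f_1(x)-f(x+1-2\theta)].
\]
The second term is at least $\eps(a-2d)\ge\eps a/2$. The first is nonnegative if $\theta\le0$, and otherwise its integral over $I'$ is at least $-F[u,u+2t]\ge-4td$. Therefore $Q(I')-Q^\theta(I')\ge\eps a|I|/8$. Since $Q(I')\le2(d+\eps a)|I|$,
\[
J\ge\frac{[Q(I')-Q^\theta(I')]^2}{4Q(I')}\gtrsim B(I).
\]

In the remaining case $\theta>0$, and either $|I|<4\theta$ or $\eps a|I|<32\theta d$. Then \eqref{BI} gives $B(I)\lesssim\eps a\,(\theta\wedge|I|)$. Let $z$ be the midpoint of $I-1$, an interval on which $f\ge a$. By \eqref{balance}, \eqref{slow} and $f(x_*)\le4C_0\eta$,
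\[
a\,(\theta\wedge|I|)\le F[z-\theta,z+\theta]\lesssim\eps\,(f(x_*)+\eta)\lesssim K .
\]
Hence $B(I)\lesssim\eps K$, which completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:main}}

Constants here depend on $\alpha$ and $\delta$. Suppose the power is less than $1-\delta$, and take $\theta$ from Lemma~\ref{lem:red}. Proposition~\ref{prp:cubic} gives $\sqrt n\,\eps\,\cH^3(F,F_\mu)\lesssim1$, so \eqref{c2} fails for $C$ large.

If $\eps<1/n$, then $n\cH^2(F,Q)\le2n\eps<2$. Otherwise Lemma~\ref{lem:scan} gives
\[
n\cH^2(F,Q)\lesssim(n\eps^2)^{2/3}+(n\eps^2)^{1/2}\log n+(\log n)^2 .
\]
This is $O((\log n)^2)$ when $n\eps^2\le1$. In general, Young's inequality bounds the middle term by $(n\eps^2)^{2/3}+(\log n)^4$. So \eqref{c1} also fails for $C$ large. \qed

\subsection{The upper bound in Proposition~\ref{prp:fixed}}

Constants here depend on $F$, $\alpha$ and $\delta$. Write $Q=F*\Pi$ with $\Pi=(1-\eps)\delta_0+\eps\Lambda_n$. If the test is not asymptotically powerful, then \eqref{accept} holds along a subsequence, for some $\theta=\theta_n$. Put $K=K(\theta)$.

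Choose $c>0$ such that the characteristic function of $F$ is positive on $[-4c,4c]$. Define the odd functions
\[
w_1(x)=\int_0^x\frac{\sin^2(ct)}{t^2}\dd t,\qquad w_3(x)=\int_0^x\frac{\sin^4(ct)}{t^2}\dd t .
\]
They are bounded, increasing and Lipschitz, with $w_j(x)\asymp(x\wedge1)^j$ for $x>0$. Their derivatives are integrable and have Fourier transforms supported in $[-4c,4c]$.

By Wiener's lemma, a Fourier transform that does not vanish on a compact interval has a reciprocal that agrees there with the transform of an integrable function. Hence $w_j=F*v_j$ for an odd function $v_j$ with integrable derivative. Oddness and integration by parts give
\begin{equation}\label{wj}
\Big|\int w_j(t-\theta)\dd\Pi(t)\Big|=\frac12\Big|\int v_j(x-\theta)\dd(Q-Q^\theta)(x)\Big|\lesssim K .
\end{equation}
For $j=1$, this yields $|w_1(\theta)|\lesssim K+\eps m_1\to0$, so $|\theta|\lesssim K+\eps m_1$.

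Considering $t\ge2|\theta|$ and $0\le t<2|\theta|$ separately shows that $w_3(t-\theta)\ge c'(t\wedge1)^3-C'|\theta|^3$ for all $t\ge0$. So \eqref{wj} with $j=3$, together with $m_1^3\le m_3$, gives
\[
\eps m_3\lesssim K+|\theta|^3\lesssim K+\eps^3m_3 .
\]
Since $\eps\to0$, we obtain $\eps m_3\lesssim K\lesssim n^{-1/2}$, contrary to the assumption. \qed

\subsection{The upper bound in Proposition~\ref{prp:gg}}

When $\kappa(\gamma)=6$, apply Proposition~\ref{prp:fixed}. Otherwise $\gamma\ne2$ and $n\eps^2\mu^{2\gamma+1}\gg\log n$. Suppose that \eqref{accept} holds along a subsequence. Then $Q(\theta)=1/2+O(n^{-1/2})$, while $\sup_x|Q(x)-F(x)|=O(\eps\mu)$. Hence $\theta=O(\eps\mu+n^{-1/2})=o(\mu)$, and $b\sim\mu$.

Let $V(z)=\frac12\int_{-1}^1|z+t|^\gamma\dd t$. We claim that $1$, $z^\gamma$ and $V$ are linearly independent on $[0,3]$. Otherwise $V(z)=c_1z^\gamma+c_2$ on $[0,3]$, and by analyticity also on $(1,\infty)$. As $z\to\infty$,
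\[
V(z)=z^\gamma+\tfrac16\gamma(\gamma-1)z^{\gamma-2}+O(z^{\gamma-4}).
\]
Since $\gamma\ne2$, this forces $\gamma=1$, $c_1=1$ and $c_2=0$. But then $V(0)=0$, whereas $V(0)=1/2$. This proves the claim.

Uniformly for bounded $z$, we have $f(\mu z)=f(0)\big[1-\mu^\gamma(|z|^\gamma+o(1))/\gamma\big]$. Substituting in \eqref{A} gives, uniformly over $z\in[0,3]$,
\[
A(\mu z)=a_n-\frac{2f(0)\mu^\gamma}\gamma\Big[\eps b\,V(z)-(1-\eps)\theta z^\gamma+o(\eps b+|\theta|)\Big],
\]
where $a_n$ does not depend on $z$. By the linear independence, the oscillation of $A$ on $[0,3\mu]$ is at least a constant times $\mu^\gamma(\eps b+|\theta|)$, and hence at least a constant times $\eps\mu^{\gamma+1}$.

An increment of $A$ on $[0,3\mu]$ equals $\pm(Q-Q^\theta)(I)$ for an interval $I$ of length at most $3\mu$. Such an interval has mass $O(\mu)$ under both $Q$ and $Q^\theta$. Therefore $J(\theta)\gtrsim\eps^2\mu^{2\gamma+1}\gg(\log n)/n$, which contradicts \eqref{accept}. \qed

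\end{document}
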